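\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Patchwise Plug-and-Play Can Cycle Even with Contractive Denoisers: Sharp Criteria for Learned Proximal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-and-Play proximal gradient descent with a Learned Proximal Network (LPN) converges for all network parameters, provided that the network sees the whole image. Large images are often denoised on overlapping windows instead, and the outputs are blended. We determine how much of the guarantee survives, for least-squares data fidelity and under mild conditions on the windows. (i) For connected windows with positive blending weights, the iterates converge for all LPNs and all data if and only if the blending is a normalized sum whose normalizing matrix commutes with $A^TA$, where $A$ is the forward operator. Otherwise, at every step size below $1/\|A\|^2$, some LPN traps an open set of initial points in a cycle. (ii) When each pixel shares its windows and weights with another pixel, we find the exact threshold on the Lipschitz constant of the LPN below which convergence holds for every forward operator. It is strictly less than one unless each window has a constant weight. We also exhibit contractive LPNs that cycle on undersampled single-coil MRI.
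\end{abstract}

\section{Introduction}
In a linear inverse problem, an image $\bar x\in\R^n$ is to be estimated from measurements $y=A\bar x+\epsilon$, where $A$ is a known \emph{forward operator} and $\epsilon$ is noise. Plug-and-Play (PnP) methods~\cite{venkat} alternate between fitting the measurements and applying a denoiser $D$. With least-squares data fidelity, PnP proximal gradient descent reads
\begin{equation}\label{eq:pnp}\tag{PnP-PGD}
x_{k+1}\coloneqq D\bigl(x_k-\eta A^T(Ax_k-y)\bigr),\qquad 0<\eta<1/\|A\|^2 .
\end{equation}
For a general denoiser, there is no reason for this iteration to converge.

\subsection{Convergence by Design}
A Learned Proximal Network (LPN), introduced by Fang, Buchanan and Sulam~\cite{fang}, is the gradient of a strongly convex neural network, and hence a proximal operator. Building on~\cite{fang}, Pritchard and Parhi~\cite{pp} prove that \eqref{eq:pnp} converges for every LPN with one of the usual activations. Their guarantee does not depend on how the network was trained.

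\subsection{Patchwise Denoising}
The tomography experiments of~\cite{fang} apply a small LPN to overlapping windows and average the outputs. Pritchard and Parhi point out that the resulting denoiser falls outside their theory, and they train full-image networks for this reason. This leaves open whether patchwise evaluation can actually prevent convergence, and if so, for which windows, forward operators and networks. These questions are the subject of this work.

\subsection{Existing Methods}
Convergence proofs for PnP typically assume that the full-image denoiser obeys a Lipschitz condition~\cite{ryu} or is a proximal operator~\cite{sreehari,hurault,fang,pp}. Block-coordinate schemes such as~\cite{block} use averaged denoisers on disjoint blocks of coefficients, so no blending occurs.

When all pixels are covered equally often, averaging preserves the proximal structure. See~\cite{teodoro} for linear patch denoisers, and the proximal mixtures of~\cite{combettes} for convex regularizers. The closest work on unequal normalization concerns linear kernel denoisers. These give convergent iterations for inpainting~\cite{gc}, and Gavaskar, Athalye and Chaudhury~\cite{gac} show that they are proximal operators in a weighted norm, to which the algorithm should be adapted. The sufficiency half of Theorem~\ref{thm:dichotomy} uses the same change of norm. To our knowledge, neither a necessary condition nor a sharp Lipschitz threshold was known for patchwise denoisers.

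We borrow two further techniques. We turn periodic data into a convex function using the interpolation inequalities of~\cite{thg}, as was done for cycles of the heavy-ball method in~\cite{gtd}. Our Lipschitz guarantee is a small-gain argument~\cite{zames} with one scaling per window, as in~\cite{doyle}.

\subsection{Contributions}
The conditions on the windows that we refer to below are stated in Section~\ref{sec:patch}. All of them hold for the usual averaging of half-overlapping windows.

\paragraph{The exact reach of the architectural guarantee}
Under conditions W1 and W2, Theorem~\ref{thm:dichotomy} characterizes the pairs of blending rule and forward operator for which every LPN converges. For plain averaging, the criterion is that $A^TA$ commutes with the diagonal matrix that counts the windows covering each pixel. When the criterion fails, a stable cycle exists at every step size.

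\paragraph{Cycles through prescribed images}
The oscillation need not be small. When the criterion fails, every closed curve of least-squares solutions in general position is followed by a stable cycle of a nearly nonexpansive LPN (Theorem~\ref{thm:loops}).

\paragraph{A sharp Lipschitz threshold}
We attach a constant $\kappa\ge1$ to each blending rule. A $\Lambda$-Lipschitz LPN with strong convexity modulus $\alpha$ converges for all forward operators if
\[
\Lambda<1-(1-\alpha)\frac{\kappa-1}{\kappa+1}.
\]
The right-hand side cannot be increased for \emph{any} rule that has $\kappa>1$ and satisfies W3 (Theorem~\ref{thm:threshold}). For half-overlapping square windows, at least five per side, $\kappa=289/(72\sqrt{13})$.

\paragraph{Contractive counterexamples for a given operator}
Theorem~\ref{thm:contractive} gives a rank condition on $A$ under which plain averaging of a strict contraction can cycle. In Section~\ref{sec:examples} we verify it for undersampled single-coil MRI.

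\section{Preliminaries}
Norms are Euclidean or spectral, and a function is \emph{$\ell$-smooth} if its gradient is $\ell$-Lipschitz. We write the gradient step in \eqref{eq:pnp} as $u=Bx+b$, where
\[
B\coloneqq I-\eta A^TA,\qquad b\coloneqq\eta A^Ty,\qquad 0\prec B\preceq I .
\]
The \emph{standard activations} are ReLU, the softplus $S_\beta(t)=\beta^{-1}\log(1+e^{\beta t})$, and the Huberized ReLU $H_\delta(t)=\int_0^t\min\{1,\max\{0,s/\delta\}\}\,ds$. The last two are differentiable.

\begin{definition}[Learned Proximal Network]
An \emph{input convex neural network} (ICNN)~\cite{amos} is a scalar function $\psi(v)=z_K$ computed by $z_0=0$ and $z_{i+1}=\sigma(W_iz_i+a_i(v))$. Here $\sigma$ is a standard activation, the maps $a_i$ are affine, and the matrices $W_i$ have nonnegative entries. An \emph{LPN with modulus} $\alpha\in(0,1)$ is a map $f$ with $f(v)\in\alpha v+\partial\psi(v)$ for some ICNN $\psi$.
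\end{definition}

We place no bound on width or depth. The next result is the guarantee whose limits we study.

\begin{proposition}[{\cite[Propositions 3.4 and 4.4]{pp}}]\label{prop:pp}
Let $\psi:\R^n\to\R$ be convex, Lipschitz, and definable in the o-minimal structure $\R_{\mathrm{an},\exp}$, and let $0<\alpha<1$. Then every sequence with $x_{k+1}\in(\alpha I+\partial\psi)(Bx_k+b)$ converges.
\end{proposition}

It is stated in~\cite{pp} for ICNNs. The proof, which rests on~\cite{abs}, uses only the three listed properties of $\psi$. They hold for ICNNs and are preserved by positive sums and linear substitutions. We also need a form of the matrix arithmetic--geometric mean inequality.

\begin{lemma}[Bhatia and Kittaneh~\cite{bk}]\label{lem:bk}
If $0\preceq Z\preceq I$, then $\|PZQ^T\|\le\frac12\|P^TP+Q^TQ\|$ for all matrices $P,Q$ of compatible sizes.
\end{lemma}
\begin{proof}
Stack $P$ and $Q$ into a matrix $Y$, and let $\nu=\|Y^TY\|$. Then $0\preceq YZY^T\preceq\nu I$. Hence $YZY^T-\frac\nu2I$ has norm at most $\nu/2$, and $PZQ^T$ is one of its blocks.
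\end{proof}

The last lemma turns finite data into a network. Its proof is in the supplementary materials. We use the convention $1/\infty=0$.

\begin{lemma}[Realization]\label{lem:realize}
Let $0<\ell\le\infty$, and fix a standard activation, differentiable if $\ell<\infty$. Suppose that finitely many triples $(v_k,g_k,\phi_k)\in\R^d\times\R^d\times\R$ satisfy
\begin{equation}\label{eq:interp}
\phi_k-\phi_i-\langle g_i,v_k-v_i\rangle>\frac1{2\ell}\|g_k-g_i\|^2\qquad(i\ne k).
\end{equation}
Then there is $\rho_0>0$ with the following property. For each $\zeta>0$ there is an ICNN $\psi$, which is $\ell$-smooth if $\ell<\infty$, such that $\|g-g_k\|\le\zeta$ whenever $\|v-v_k\|\le\rho_0$ and $g\in\partial\psi(v)$.
\end{lemma}

\section{Patchwise Learned Proximal Networks}\label{sec:patch}
A \emph{pixel} is a real coordinate of the image, so that channels count as separate pixels.

\begin{definition}[Patch scheme]
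A \emph{patch scheme} consists of distinct \emph{windows} $V_1,\dots,V_J\subseteq\{1,\dots,n\}$ of size $d$ and \emph{blending weights} $\omega_j(i)\ge0$ for $i\in V_j$, with $\sum_{j:\,i\in V_j}\omega_j(i)=1$ for every pixel $i$. Let $P_j\in\R^{d\times n}$ extract the pixels of $V_j$ in a fixed order. Let $Q_j$ be $P_j$ with the row of pixel $i$ multiplied by $\omega_j(i)$, so that $\sum_jQ_j^TP_j=I$. \emph{Patchwise LPN-PGD} is \eqref{eq:pnp} with
\[
D(u)\coloneqq\sum_{j=1}^JQ_j^Tf(P_ju),
\]
where a single LPN $f:\R^d\to\R^d$ is shared by all windows.
\end{definition}

\emph{Plain averaging} is the choice $Q_j=P_jC^{-1}$, where the diagonal \emph{coverage matrix} $C=\sum_jP_j^TP_j$ counts the windows containing each pixel. The definition also includes tapered weights and cropping. We say that $u$ has \emph{distinct patches} if $P_1u,\dots,P_Ju$ are pairwise different, which is true for almost every $u$. Each result below specifies which of the following conditions it uses.
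\begin{enumerate}[label=W\arabic*.,leftmargin=3em]
\item (Connected overlaps): The weights are positive, and the \emph{overlap graph}, which joins two windows when they intersect, is connected.
\item (Companions): For every pixel, some other pixel lies in exactly the same windows.
\item (Twins): For every pixel, some other pixel lies in exactly the same windows and has the same weights.
\end{enumerate}
For plain averaging, W2 and W3 coincide. Both hold for color or complex images whose channels are treated alike.

\begin{definition}[Balance]
A scheme is \emph{balanced for $A$} if there are $c_1,\dots,c_J>0$ such that $C\coloneqq\sum_jc_jP_j^TP_j$ satisfies
\[
Q_j=c_jP_jC^{-1}\ \text{ for all }j,\qquad CA^TA=A^TAC .
\]
\end{definition}

For plain averaging under W1, the $c_j$ must be equal. Balance then says that the coverage matrix commutes with $A^TA$.

\begin{definition}[Overlap constant]
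The \emph{overlap constant} of a scheme is
\[
\kappa\coloneqq\max_{\|u\|=1}\ \sum_j\|P_ju\|\,\|Q_ju\| .
\]
\end{definition}

\begin{lemma}\label{lem:kappa}
We have $\kappa\ge1$, with equality if and only if each $\omega_j$ is constant. Moreover,
\begin{equation}\label{eq:dual}
\kappa=\inf_{\lambda_1,\dots,\lambda_J>0}\kappa_\lambda,\qquad
\kappa_\lambda\coloneqq\max_i\ \frac12\sum_{j:\,i\in V_j}\Bigl(\lambda_j+\frac{\omega_j(i)^2}{\lambda_j}\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
Since $\sum_j\langle P_ju,Q_ju\rangle=\|u\|^2$, the first claim is the Cauchy--Schwarz inequality with its equality case. Next,
\[
\|P_ju\|\|Q_ju\|=\inf_{\lambda_j>0}\tfrac12\bigl(\lambda_j\|P_ju\|^2+\lambda_j^{-1}\|Q_ju\|^2\bigr).
\]
Summed over $j$, the expression under the infimum is convex in $\lambda$ and linear in $(u_i^2)_i$, which ranges over a simplex. The minimax theorem gives~\eqref{eq:dual}.
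\end{proof}

Our counterexamples fail to converge in the following strong sense.

\begin{definition}[Stable cycle]
A \emph{stable cycle} is a family of pairwise disjoint closed balls $\mathcal B_k$, indexed by $k\in\mathbb Z/N\mathbb Z$ with $N\ge2$, such that one iteration maps $\mathcal B_k$ into the interior of $\mathcal B_{k+1}$ for every choice of subgradients.
\end{definition}

No sequence of iterates that enters a stable cycle converges. By upper semicontinuity of subdifferentials, the cycle persists under small changes of the data and of the ICNN parameters.

\section{Convergence Analysis of Patchwise LPN-PGD}
We first set up the machinery shared by all the counterexamples. Functions of $t$ are infinitely differentiable and $1$-periodic, and $\oint$ denotes the integral over a period.

A \emph{loop with shift $h$} consists of curves $x(t)\in\R^n$ and $g_j(t)\in\R^d$ such that
\begin{equation}\label{eq:loop}
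x(t+h)=\alpha u(t)+\sum_jQ_j^Tg_j(t),\qquad u\coloneqq Bx+b .
\end{equation}
Write $v_j\coloneqq P_ju$. If $g_j=\nabla\psi(v_j)$ for all $j$, then one iteration sends $x(t)$ to $x(t+h)$. For this, the \emph{circulations} $\oint\langle g_j,\dot v_j\rangle$ must vanish. We call the loop \emph{$\ell$-admissible} if there are $\mu_0>0$ and periodic functions $\phi_j$ with $\dot\phi_j=\langle g_j,\dot v_j\rangle$ such that, for all $j,l,t,t'$,
\begin{equation}\label{eq:adm}
\phi_l(t')-\phi_j(t)-\langle g_j(t),v_l(t')-v_j(t)\rangle-\frac{\|g_l(t')-g_j(t)\|^2}{2\ell}\ge
\begin{cases}\mu_0\dist(t'-t,\mathbb Z)^2,&j=l,\\ \mu_0,&j\ne l.\end{cases}
\end{equation}

\begin{lemma}[From loops to cycles]\label{lem:cycle}
Consider an $\ell$-admissible loop.
\begin{enumerate}[label=\normalfont(\roman*)]
\item Every sufficiently $C^1$-close loop with vanishing circulations is $\ell$-admissible.
\item Suppose $h\in\mathbb Q\setminus\mathbb Z$, and fix a standard activation, differentiable if $\ell<\infty$. For each small $\rho>0$, there is an LPN with modulus $\alpha$ for which the balls of radius $\rho$ around the points $x(kh)$ form a stable cycle. If $\ell<\infty$, this LPN is $(\alpha+\ell)$-Lipschitz.
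\end{enumerate}
\end{lemma}
\begin{proof}
(i) Keep the values $\phi_j(0)$. For $j\neq l$, the left side of \eqref{eq:adm} changes by $o(1)$. For $j=l$, its first three terms equal $\int_t^{t'}\langle g_j(s)-g_j(t),\dot v_j(s)\rangle\,ds$, so it changes by $o(1)|t'-t|^2$.

(ii) Modulo $1$, the times $kh$ take $N\ge2$ values. Adding \eqref{eq:adm} for $(t,t')$ and $(t',t)$ shows that $v_j$ is injective on a period, so these times give $N$ different points $x(kh)$. Apply Lemma~\ref{lem:realize} to the $NJ$ triples $(v_j,g_j,\phi_j)(kh)$. If $\|x-x(kh)\|\le\rho\le\rho_0$, then $P_j(Bx+b)$ is within $\rho$ of $v_j(kh)$. By \eqref{eq:loop},
\[
\|D(Bx+b)-x((k+1)h)\|\le\alpha\rho+J\zeta ,
\]
which is less than $\rho$ for small $\zeta$.
\end{proof}

Most of our loops are small ellipses. Put $e(t)=(\cos2\pi t,\sin2\pi t)^T$, $\Omega=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, and $\Theta_h=\exp(2\pi h\Omega)$, so that $e(t+h)=\Theta_he(t)$.

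\begin{lemma}[Ellipses]\label{lem:ellipse}
Let $\bar u$ have distinct patches, and suppose that $\bar u=\mu B\bar u+b$ for some $\mu\in(\alpha,\alpha+\ell)$. Let $X\in\R^{n\times2}$, $U\coloneqq BX$ and $R_j\in\R^{d\times2}$ satisfy
\begin{equation}\label{eq:ellipse}
X\Theta_h=\alpha U+\sum_jQ_j^TR_j .
\end{equation}
Suppose that each $G_j\coloneqq(P_jU)^TR_j$ is symmetric and that $G_j\succ R_j^TR_j/\ell$. Then, for small $s>0$,
\[
x(t)=\mu\bar u+sXe(t),\qquad g_j(t)=(\mu-\alpha)P_j\bar u+sR_je(t)
\]
is an $\ell$-admissible loop with shift $h$.
\end{lemma}
\begin{proof}
Here $u=\bar u+sUe$, so \eqref{eq:loop} follows from \eqref{eq:ellipse}. Take
\[
\phi_j=\tfrac{\mu-\alpha}2\|P_j\bar u\|^2+s(\mu-\alpha)\langle P_j\bar u,P_jUe\rangle+\tfrac{s^2}2e^TG_je .
\]
For $j=l$, the left side of \eqref{eq:adm} is $\frac{s^2}2z^T(G_j-R_j^TR_j/\ell)z$ with $z=e(t')-e(t)$. For $j\ne l$, it tends uniformly to $\frac{\mu-\alpha}2\bigl(1-\frac{\mu-\alpha}\ell\bigr)\|P_j\bar u-P_l\bar u\|^2>0$ as $s\to0$.
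\end{proof}

Overlaps give us freedom in solving \eqref{eq:loop}. Suppose that the weights are positive and $i\in V_j\cap V_l$. Adding $z/\omega_j(i)$ to $g_j$ at pixel $i$ and subtracting $z/\omega_l(i)$ from $g_l$ at that pixel leaves $\sum_jQ_j^Tg_j$ unchanged. We call this a \emph{transfer}. The same operation applies to the rows of the $R_j$. Let $\mathcal I\subseteq V_j\cap V_l$ be a pair of pixels whose rows in $U$ form an invertible matrix $U_{\mathcal I}$. For any $Z\in\R^{2\times2}$, transfers through $\mathcal I$ preserve \eqref{eq:ellipse} and can produce the change
\begin{equation}\label{eq:transfer}
G_j\to G_j+Z,\qquad G_l\to G_l-U_{\mathcal I}^T\Delta U_{\mathcal I}^{-T}Z,\qquad\Delta\coloneqq\diag\bigl(\omega_j(i)/\omega_l(i)\bigr)_{i\in\mathcal I}.
\end{equation}

\subsection{Arbitrary Network Parameters}
The next lemma is the only place where the failure of balance is used. It shows in particular that a loop of fixed points can be made to rotate.

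Under W1, fix a spanning tree of the overlap graph. For each tree edge $\{j,l\}$, fix a pixel $i\in V_j\cap V_l$, called its \emph{gate}. Define $c_j>0$ by $c_1=1$ and $c_j/\omega_j(i)=c_l/\omega_l(i)$ for each edge and its gate. Set $C=\sum_jc_jP_j^TP_j$.

\begin{lemma}[Setting a loop in motion]\label{lem:motion}
Assume W1, and suppose that the scheme is not balanced for $A$. Consider an $\ell$-admissible loop with shift $h_0\in(-\frac12,\frac12)$. Suppose that $u$ is nonconstant at every gate and that
\begin{equation}\label{eq:nondeg}
\oint\langle C\dot x(t+h_0),\dot u(t)\rangle\,dt\ne0 .
\end{equation}
Then there are $\ell$-admissible loops arbitrarily $C^1$-close to it, with shifts in $\mathbb Q\setminus\mathbb Z$ arbitrarily close to $h_0$.
\end{lemma}
\begin{proof}
Take curves $\xi(t)\in\R^n$ and $\nu_j(t)\in\R^d$ with $\sum_jQ_j^T\nu_j=0$. Then
\[
\tilde x=x+\varepsilon\xi,\qquad
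\tilde g_j(t)=g_j(t)+P_j\bigl[\tilde x(t+h)-x(t+h_0)-\alpha\varepsilon B\xi(t)\bigr]+\varepsilon\nu_j(t)
\]
is a loop with shift $h$. Let $\chi_j(\varepsilon,h)$ be its circulations, and let $\chi=\sum_jc_j\chi_j$. We have $\chi_j(0,h_0)=0$, and $\partial_h\chi(0,h_0)$ is the integral in \eqref{eq:nondeg}. The function $\chi(\cdot,h_0)$ is a polynomial whose $\varepsilon^2$-coefficient is
\[
\chi^{(2)}=\oint\Bigl\langle C\xi(t+h_0)+\sum_jc_jP_j^T\nu_j(t),\,B\dot\xi(t)\Bigr\rangle\,dt ,
\]
because $\oint\langle CB\xi,B\dot\xi\rangle=0$. We choose $\xi$ and $\nu_j$ so that $\chi^{(2)}\neq0$, in three cases.
\begin{enumerate}[label=(\alph*)]
\item Suppose $h_0\ne0$. Take $\nu_j=0$ and $\xi=a\cos2\pi t$, where $a$ is an eigenvector of $B$. Then $\chi^{(2)}=\pi\sin(2\pi h_0)\langle Ca,Ba\rangle\ne0$.
\item Suppose $h_0=0$ and $c_j/\omega_j(i)\ne c_l/\omega_l(i)$ for some $i\in V_j\cap V_l$. A transfer at $i$ gives vectors $\bar\nu_1,\dots,\bar\nu_J$ with $\sum_jQ_j^T\bar\nu_j=0$ and $a\coloneqq\sum_jc_jP_j^T\bar\nu_j\ne0$. Take $\nu_j=\bar\nu_j\cos2\pi t$ and $\xi=a\sin2\pi t$. Then $\chi^{(2)}=\pi\langle a,Ba\rangle>0$.
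\item Otherwise $h_0=0$ and $c_j/\omega_j(i)$ depends only on $i$. The weights sum to one, so this ratio is $C_{ii}$, and $Q_j=c_jP_jC^{-1}$. Since balance fails, $BC\neq CB$. Take $\nu_j=0$ and $\xi=a\cos2\pi t+a'\sin2\pi t$. Then $\chi^{(2)}=\pi\langle(BC-CB)a,a'\rangle$, which is nonzero for suitable $a,a'$.
\end{enumerate}
The implicit function theorem gives a continuous $h(\varepsilon)$ with $h(0)=h_0$ and $\chi(\varepsilon,h(\varepsilon))=0$. Since $\chi(\cdot,h_0)$ is a nonzero polynomial, $h(\varepsilon)\ne h_0$ for small $\varepsilon\ne0$. Hence $h(\varepsilon)\in\mathbb Q\setminus\mathbb Z$ for arbitrarily small values of $\varepsilon$.

It remains to cancel the circulations one by one. Let $\tilde u=B\tilde x+b$. At the gate $i$ of an edge $\{j,l\}$, transfer a constant multiple of $\dot{\tilde u}_i(t)$. This changes $c_j\chi_j$ and $c_l\chi_l$ by opposite amounts. Any amount can be moved, since $\oint\dot{\tilde u}_i^{\,2}$ stays bounded away from zero. Working from the leaves, we cancel every circulation except that of the root, which then vanishes because $\chi=0$. These transfers tend to zero in $C^1$ with $\varepsilon$, so Lemma~\ref{lem:cycle}(i) applies.
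\end{proof}

\begin{theorem}[Convergence for all parameters is equivalent to balance]\label{thm:dichotomy}
Assume W1 and W2. Fix $A$, a step size $0<\eta<1/\|A\|^2$, a modulus $\alpha\in(0,1)$, and a standard activation.
\begin{enumerate}[label=\normalfont(\roman*)]
\item If the scheme is balanced for $A$, then patchwise LPN-PGD converges for every LPN, every $y$, and every $x_0$.
\item If it is not, then for every $y$ that has a least-squares solution with distinct patches, some LPN produces a stable cycle. This includes $y=A\bar x$ for almost every $\bar x$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\tilde x_k=C^{1/2}x_k$ and $\tilde\psi=\sum_jc_j\,\psi\circ(P_jC^{-1/2})$. Since $C^{1/2}$ commutes with $B$,
\[
\tilde x_{k+1}\in(\alpha I+\partial\tilde\psi)(B\tilde x_k+C^{1/2}b).
\]
The matrix $C^{1/2}$ preserves the range of $A^TA$, so $C^{1/2}b=\eta A^T\tilde y$ for some $\tilde y$. Proposition~\ref{prop:pp} applies.

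(ii) We use Lemma~\ref{lem:ellipse} with $\ell=\infty$, $\mu=1$, and $\bar u$ the given least-squares solution.

\emph{Choice of the ellipse.} By W2, there are pixels $p\ne q$ that lie in the same windows. Call these windows \emph{central}, and number them so that window $1$ is central. Choose a spanning tree rooted at $1$ in which the other central windows are children of the root. Attach the pair $\{p,q\}$ to these edges. To every other edge attach two pixels of its overlap, which is possible by W2. They differ from $p$ and $q$, since the child window is not central. One pixel of each pair serves as the gate.

Let $U_0\in\R^{n\times 2}$ have the coordinate vectors of $p$ and $q$ as columns. Let $U_1$ vanish in rows $p$ and $q$, and have its other rows nonzero and pairwise linearly independent. For small $\tau>0$, put
\[
U=U_0+\tau U_1,\qquad X=B^{-1}U,\qquad R_j=P_j(X\Theta_h-\alpha U).
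\]
Then \eqref{eq:ellipse} holds. With $\Gamma\coloneqq U_0^TB^{-1}U_0\succeq I$, we have, uniformly in $h$,
\[
G_j=\Gamma\Theta_h-\alpha I+O(\tau)\ \text{ for central }j,\qquad G_j=O(\tau)\ \text{ otherwise}.
\]

\emph{Making each $G_j$ symmetric and positive definite.} On every tree edge, the matrix $U_{\mathcal I}^T\Delta U_{\mathcal I}^{-T}$ in \eqref{eq:transfer} is independent of $\tau$. Working from the leaves, we arrange that $G_j=\tau I$ for all noncentral $j$. This changes the central matrices by $O(\tau)$.

Next, apply \eqref{eq:transfer} to each central $j\ne1$ with $l=1$ and $Z=-\skw G_j$, where $\skw G=(G-G^T)/2$. This makes $G_j$ symmetric and adds $\Delta_j\skw G_j$ to $G_1$, with $\Delta_j$ positive and diagonal. Every symmetric $2\times2$ matrix $S$ satisfies $\skw(S\Omega)=\frac12(\tr S)\Omega$. Therefore
\[
\skw G_1=\Bigl[\tfrac12\tr\Gamma\Bigl(1+\sum_{j\neq1\text{ central}}\tfrac12\tr\Delta_j\Bigr)\sin2\pi h+O(\tau)\Bigr]\Omega .
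\]
The bracket is continuous in $h$, so it vanishes at some $h_0=O(\tau)$. For this shift all $G_j$ are symmetric, and the central ones equal $\Gamma-\alpha I+O(\tau)\succ0$. Lemma~\ref{lem:ellipse} gives an $\infty$-admissible loop.

\emph{Conclusion.} All rows of $U$ are nonzero, so $u$ is nonconstant at every gate. The integral in \eqref{eq:nondeg} equals $2\pi^2s^2\tr(U^TCB^{-1}U\Theta_{h_0})$. As $\tau\to0$, the trace tends to $C_{pp}(B^{-1})_{pp}+C_{qq}(B^{-1})_{qq}>0$. Lemma~\ref{lem:motion} and Lemma~\ref{lem:cycle}(ii) now give a stable cycle.
\end{proof}

\begin{remark}[Restoring convergence]\label{rem:repair}
For plain averaging, the rescaling of~\cite{gac} repairs the algorithm for every $A$. In the variable $C^{1/2}x$, the iteration $x_{k+1}=D(x_k-\eta C^{-1}A^T(Ax_k-y))$ has the form of Proposition~\ref{prop:pp}, with forward operator $AC^{-1/2}$. Since $C\succeq I$, it converges for every LPN.
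\end{remark}

The cycles above are small. For underdetermined problems, the same mechanism gives cycles of any size and shape.

\begin{theorem}[Cycles along a prescribed curve]\label{thm:loops}
Assume W1, and suppose that the scheme is not balanced for $A$. Fix $\eta$, $\alpha$, $y$, and a differentiable standard activation. Let $\gamma(t)$ be a closed curve of least-squares solutions. Suppose that the curves $P_j\gamma$ are embedded and pairwise disjoint, and that $\gamma$ is nonconstant on each nonempty overlap. Then for every $\varepsilon>0$, some $(1+\varepsilon)$-Lipschitz LPN has a stable cycle whose radii are at most $\varepsilon$ and whose set of centers is within Hausdorff distance $\varepsilon$ of $\gamma$.
\end{theorem}
\begin{proof}
Take $x=u=\gamma$, $g_j=(1-\alpha)v_j$ and $\phi_j=\frac{1-\alpha}2\|v_j\|^2$. This is a loop with shift $0$. For $\ell=1+\varepsilon-\alpha$, the left side of \eqref{eq:adm} is a positive multiple of $\|v_l(t')-v_j(t)\|^2$, so the loop is $\ell$-admissible. Choose gates at which $\gamma$ is nonconstant. The integral in \eqref{eq:nondeg} is $\oint\langle C\dot\gamma,\dot\gamma\rangle>0$. Apply Lemma~\ref{lem:motion} and Lemma~\ref{lem:cycle}(ii). The new shift is nonzero and arbitrarily small, so the centers sample the whole curve.
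\end{proof}

Thus the iterates can return forever to very different images that all explain the measurements equally well.

\subsection{A Sharp Lipschitz Threshold}
A full-image denoiser with Lipschitz constant below one makes \eqref{eq:pnp} a contraction. For a patchwise denoiser, the correct threshold is
\[
\Lambda^*\coloneqq1-(1-\alpha)\frac{\kappa-1}{\kappa+1}.
\]

\begin{theorem}\label{thm:threshold}
Fix a patch scheme and a modulus $\alpha\in(0,1)$.
\begin{enumerate}[label=\normalfont(\roman*)]
\item Let the LPN be $\Lambda$-Lipschitz with $\Lambda<\Lambda^*$. Then, for all $A$, $y$, $x_0$ and $0<\eta<1/\|A\|^2$, patchwise LPN-PGD converges linearly to its unique fixed point.
\item Assume W3 and $\kappa>1$. For every $\Lambda>\Lambda^*$ and each differentiable standard activation, there are $A$, $y$, $0<\eta<1/\|A\|^2$ and a $\Lambda$-Lipschitz LPN that produce a stable cycle.
\end{enumerate}
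\end{theorem}
\begin{proof}
Put $m=(\Lambda+\alpha)/2$ and $r=(\Lambda-\alpha)/2$. Then $m+r\kappa-1=\frac{\kappa+1}2(\Lambda-\Lambda^*)$.

(i) By \eqref{eq:dual}, we can choose $\lambda$ with $m+r\kappa_\lambda<1$. Stack the matrices $\lambda_j^{1/2}P_j$ into $\mathsf P$ and the matrices $\lambda_j^{-1/2}Q_j$ into $\mathsf Q$. The matrix $\mathsf P^T\mathsf P+\mathsf Q^T\mathsf Q$ is diagonal with norm $2\kappa_\lambda$. By Lemma~\ref{lem:bk},
\begin{equation}\label{eq:powers}
\|\mathsf PB^k\mathsf Q^T\|\le\kappa_\lambda\qquad\text{for all }k\ge1 .
\end{equation}
The LPN $f$ is the gradient of an $\alpha$-strongly convex, $\Lambda$-smooth function, so $f-mI$ is $r$-Lipschitz. Take two trajectories, and let $\delta_k=B(x_k-x_k')$ be the difference of their denoiser inputs. Then
\[
\delta_{k+1}=B(m\delta_k+r\mathsf Q^T\nu_k)\qquad\text{for some }\nu_k\text{ with }\|\nu_k\|\le a_k\coloneqq\|\mathsf P\delta_k\| .
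\]
Unrolling this recursion and using \eqref{eq:powers} gives
\[
a_k\le m^k\|\mathsf P\|\|\delta_0\|+r\kappa_\lambda\sum_{i<k}m^{k-1-i}a_i .
\]
By induction, $a_k\le\|\mathsf P\|\|\delta_0\|(m+r\kappa_\lambda)^k$. Since $\mathsf P$ is injective and $D$ is Lipschitz, any two trajectories approach each other geometrically. Taking $x_k'=x_{k+1}$ gives linear convergence to a fixed point, and taking two fixed points gives uniqueness.

(ii) \emph{A complex structure.} Group the pixels into classes having the same windows and weights. By W3, we can select two pixels in each class and regard them as one complex coordinate. They span a coordinate subspace $\mathcal E\subseteq\R^n$, on which $P_j$ and $Q_j$ act as real matrices on complex vectors. The norms $\|P_ju\|$ and $\|Q_ju\|$ depend only on the norm of $u$ on each class. Hence $\kappa$ is attained at a unit vector $u\in\mathcal E$ with real coordinates.

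\emph{The patch denoisers.} Let $N_j$ be a real symmetric orthogonal matrix on $P_j\mathcal E$ with
\[
\langle Q_ju,N_jP_ju\rangle=\|Q_ju\|\|P_ju\| .
\]
A reflection exchanging the two directions, or the identity, will do. For $\vartheta<1$ close to $1$, the matrices $M_j=mI+\vartheta rN_j$ have spectra in $(\alpha,\Lambda)$, and $M=\sum_jQ_j^TM_jP_j$ satisfies $u^*Mu=m+\vartheta r\kappa>1$. These properties survive small real perturbations of $u$ and small real symmetric perturbations of the $M_j$.

We may therefore assume that $u$ has no zero coordinate. We may also assume that $M$ is not symmetric. Indeed, $\kappa>1$ implies that some window $j$ contains two classes with different weights. If $Z$ exchanges these two coordinates, then $Q_j^TZP_j$ is not symmetric, and we can add a small multiple of $Z$ to $M_j$.

Now $\operatorname{Im}(u^*Mu)$ is a nonzero real polynomial on $\mathcal E$ that vanishes at our real vector $u$. So $\arg(u^*Mu)$ is continuous and nonconstant on each small ball around it. After a small complex perturbation of $u$, its coordinates are still nonzero and
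\[
u^*Mu=\varrho\, e^{2\pi\mathrm ih}\|u\|^2,\qquad\varrho>1,\quad h\in\mathbb Q\setminus\mathbb Z .
\]

\emph{The forward operator.} Put $x=e^{-2\pi\mathrm ih}Mu$ and $z=x-u$, so that $u^*z=(\varrho-1)\|u\|^2>0$. The Hermitian matrix
\[
T=\frac{zz^*}{u^*z}+I-\frac{uu^*}{\|u\|^2}
\]
is positive definite and satisfies $Tu=z$. Define $B=(I+T)^{-1}$ on $\mathcal E$ and $B=\frac12I$ on $\mathcal E^\perp$. As a real matrix, $B$ is symmetric, with $0\prec B\prec I$ and $Bx=u$. Take $\eta=1$ and $A=(I-B)^{1/2}$, which is invertible and has norm less than one.

Finally, let $X=[x,\mathrm ix]$ and $U=[u,\mathrm iu]$, viewed as real matrices, and let $R_j=(M_j-\alpha I)P_jU$. Then \eqref{eq:ellipse} holds. Each $P_jU$ has rank two, and $M_j-\alpha I$ has spectrum in $(0,\ell)$ for $\ell=\Lambda-\alpha$. Hence $G_j$ is symmetric and $G_j\succ R_j^TR_j/\ell$. Choose $\bar u$ with distinct patches, let $\mu=m$, and solve $A^Ty=\bar u-\mu B\bar u$. Lemma~\ref{lem:ellipse} and Lemma~\ref{lem:cycle}(ii) finish the proof.
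\end{proof}

\begin{remark}
If $\kappa=1$, each $\omega_j$ is constant, and the proof of Theorem~\ref{thm:dichotomy}(i) applies with $C=I$. No Lipschitz bound is then needed. Note also that $\Lambda<\Lambda^*$ means $\frac{1-\Lambda}{1-\alpha}>\frac{\kappa-1}{\kappa+1}$. Averaging the LPN with the identity, as studied in~\cite{pp}, multiplies $1-\Lambda$ and $1-\alpha$ by the same factor. It therefore never moves a network across the threshold.
\end{remark}

\subsection{Contractive Cycles for a Given Forward Operator}
In Theorem~\ref{thm:threshold}(ii) we were free to design $A$. Contractive networks can also cycle when $A$ and $\eta$ are prescribed.

\begin{theorem}\label{thm:contractive}
Consider plain averaging under W1, with coverage matrix $C$. Suppose that some $X_0\in\R^{n\times2}$ satisfies $AX_0=0$ and $\operatorname{rank}(ACX_0)=2$, and that its restriction to each nonempty overlap has rank two. Suppose also that the range of $A^T$ contains an image with distinct patches. Then for every $0<\eta<1/\|A\|^2$, every $\alpha\in(0,1)$, and each differentiable standard activation, there are data $y$ and an LPN with Lipschitz constant less than one that produce a stable cycle.
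\end{theorem}
\begin{proof}
For $Z\in\R^{2\times2}$, put $X=X_0+hCX_0Z$, $U=BX$, and
\[
E\coloneqq\frac{U-X\Theta_h}h=-\eta A^TACX_0Z+X\,\frac{I-\Theta_h}h .
\]
This expression extends smoothly to $h=0$, where
\[
U^TCE=-\eta(ACX_0)^T(ACX_0)Z-2\pi X_0^TCX_0\Omega
\]
is an invertible affine function of $Z$. By the implicit function theorem, for small $h$ there is a bounded $Z=Z(h)$ with $U^TCE=I$.

The matrices $E_j=P_jE$ satisfy $\sum_jQ_j^TE_j=E$ and $\sum_j(P_jU)^TE_j=I$. Transfers preserve both sums, since $\Delta=I$ in \eqref{eq:transfer}. Each overlap contains a pair of pixels on which $X_0$ is invertible, and $U\to X_0$ as $h\to0$. Transfers along a spanning tree therefore give matrices $E_j$, bounded as $h\to0$, with $(P_jU)^TE_j=I/J$.

Let $R_j=(1-\alpha)P_jU-hE_j$. Then \eqref{eq:ellipse} holds, $G_j$ is symmetric, and
\[
G_j-\frac{R_j^TR_j}{1-\alpha}=\frac hJI-\frac{h^2}{1-\alpha}E_j^TE_j .
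\]
Fix a small rational $h>0$ for which these matrices are positive definite. Then $G_j\succ R_j^TR_j/\ell$ for some $\ell<1-\alpha$. Choose $\mu\in(\alpha,\alpha+\ell)$, and choose $\bar u$ in the range of $A^T$ with distinct patches. The vector $\bar u-\mu B\bar u$ also lies in that range, so it equals $\eta A^Ty$ for some $y$. Apply Lemma~\ref{lem:ellipse} and Lemma~\ref{lem:cycle}(ii).
\end{proof}

\section{Examples}\label{sec:examples}
The \emph{half-overlap scheme} plainly averages $L\times L$ square windows of side $2s$ and stride $s\ge2$ on an image of side $N=(L+1)s$, where $L\ge2$. It satisfies W1--W3. For instance, $128\times128$ windows on a $512\times512$ image give $L=7$.

\subsection{Magnetic Resonance Imaging (MRI)}
Let images be complex, and let $A$ sample their discrete Fourier transform on a set $\Sigma$ of frequencies.

\begin{corollary}
Suppose that $\Sigma$ contains $(1,0)$ and $(0,1)$ and omits at least one frequency. Then the conclusion of Theorem~\ref{thm:contractive} holds for the half-overlap scheme.
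\end{corollary}
\begin{proof}
The coverage at position $(i_1,i_2)$ is $w(i_1)w(i_2)$, where $2-w$ is the indicator of a cyclic interval of length $2s<N$. The Fourier coefficients of $w$ at $0$ and $\pm1$ are therefore nonzero. Some omitted frequency is adjacent to a sampled one. Its plane wave $\varphi$ satisfies $A\varphi=0$ and $AC\varphi\ne0$, so $X_0=[\varphi,\mathrm i\varphi]$ has the required ranks. A generic combination of the waves with frequencies $(1,0)$ and $(0,1)$ has distinct patches.
\end{proof}

\subsection{Tomography, Deblurring, and Inpainting}
For tomography and blurring, the graph of nonzero entries of $A^TA$ is typically connected. In that case, no choice of positive blending weights helps.

\begin{corollary}
Let the windows be at least two translates of a rectangle inside a rectangular image, and assume W1 and W2. If the graph of $A^TA$ is connected, then the scheme is not balanced, and Theorem~\ref{thm:dichotomy}(ii) applies.
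\end{corollary}
\begin{proof}
A diagonal matrix that commutes with $A^TA$ is scalar, so balance would make every $\omega_j$ constant. A corner pixel lies in only one window, which would then have weight one throughout. This contradicts W1.
\end{proof}

For inpainting, $A^TA$ is diagonal, so plain averaging is balanced. In contrast, a taper for which $\omega_j/\omega_l$ varies on some overlap is unbalanced for every $A$, even $A=I$.

\subsection{Values of the Threshold}
\begin{proposition}
The half-overlap scheme with $L\ge5$ has $\kappa=289/(72\sqrt{13})\approx1.1133$.
\end{proposition}
\begin{proof}
Put $\lambda_j=1/a_j$ and $F(t)=(t+1/t)/2$. In \eqref{eq:dual}, a pixel of coverage $w$ contributes the mean of $F(a_j/w)$ over its windows. Assign a value $a$ to the corner windows and $a'$ to their neighbors along the boundary. Assign $2.4$ to the other boundary windows and $4$ to the interior ones. The pixels of a corner window then contribute
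\[
F(a),\qquad\tfrac12\bigl[F(a/2)+F(a'/2)\bigr],\qquad\tfrac14\bigl[F(a/4)+2F(a'/4)+1\bigr].
\]
For $a=4\sqrt{13}/9$ and $a'=(4+2\sqrt{13})/3$, all three equal $289/(72\sqrt{13})$. Every other pixel contributes at most $\frac12[F(a'/2)+F(1.2)]<1.11$.

Conversely, by convexity, symmetry at the corner, and $F\ge1$, every assignment costs at least the minimum over $(a,a')$ of the largest of these three convex functions. At the point above, their gradients have signs $(+,0)$, $(-,+)$ and $(-,-)$. Zero lies in their convex hull, so that point is a minimizer.
\end{proof}

With the modulus $\alpha=0.8$ used in~\cite{pp}, this gives $\Lambda^*\approx0.989$. As $\alpha\to0$, the threshold tends to about $0.946$.

\section{Conclusion and Future Work}
For least-squares problems, and under conditions W1 and W2, the architectural guarantee of~\cite{pp} extends to a patchwise LPN exactly when the scheme is balanced. Under W3, a scheme with $\kappa>1$ needs a Lipschitz constant of at most $\Lambda^*<1$ to be safe for all forward operators, and any smaller constant suffices. Full-image networks are not the only remedy. Plain averaging with uniform coverage, or with the rescaling of Remark~\ref{rem:repair}, keeps the guarantee for all parameters.

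Our networks are constructed rather than trained, and we do not bound their size. How often trained convolutional LPNs cycle is an empirical question that we have not addressed. We also leave open the borderline case $\Lambda=\Lambda^*$, the exact threshold for an individual forward operator, and the corresponding criteria for PnP-ADMM.

\section*{Supplementary Materials}
\subsection*{SM1. Proof of Lemma~\ref{lem:realize}}
It suffices to find ICNNs with the required smoothness that converge uniformly, up to additive constants, to a function that is affine with slope $g_k$ on a ball of radius $2\rho_0$ around each $v_k$. Indeed, by convexity, a uniform error $\varepsilon$ then gives a subgradient error of at most $2\varepsilon/\rho_0$ on the balls of radius $\rho_0$.

\paragraph{An interpolant}
Choose a finite $\ell'<\ell$ for which \eqref{eq:interp} still holds. Put
\[
a_k(v)=\phi_k+\langle g_k,v-v_k\rangle+\frac{\|g_k\|^2}{2\ell'},\qquad\hat v_k=v_k-\frac{g_k}{\ell'} .
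\]
For $i\neq k$,
\[
a_k(\hat v_k)-a_i(\hat v_k)=\phi_k-\phi_i-\langle g_i,v_k-v_i\rangle-\frac{\|g_k-g_i\|^2}{2\ell'}>0 .
\]
Let $\psi_0$ be the maximum of the $a_k$ and a sufficiently negative constant. Then $\psi_0=a_k$ near $\hat v_k$. Its Moreau envelope $\psi_1(v)=\min_z\{\psi_0(z)+\frac{\ell'}2\|z-v\|^2\}$ is convex, $\ell'$-smooth and bounded below. For $v$ near $v_k$ the minimizer is $v-g_k/\ell'$, so $\nabla\psi_1(v)=g_k$.

The conjugate of $\psi_1$ is $\psi_0^*+\|\cdot\|^2/(2\ell')$, and $\psi_0^*$ is polyhedral with bounded domain. Approximate the quadratic uniformly on that domain by polyhedral convex functions. Conjugation preserves uniform distances, so $\psi_1$ is a uniform limit on $\R^d$ of finite maxima of affine functions. These maxima are bounded below. Up to a constant, each therefore has the form $\max\{0,b_1,\dots,b_p\}$ with $b_i$ affine.

\paragraph{ReLU}
The ICNN
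\[
\sigma\bigl(b_1+\sigma(b_2-b_1+\dots+\sigma(b_p-b_{p-1})\cdots)\bigr)
\]
equals $\max\{0,b_1,\dots,b_p\}$ when $\sigma$ is ReLU. This settles the ReLU case.

\paragraph{Softplus}
Rescaling the weights makes every parameter $\beta$ available in the hidden layers. With $\sigma=S_\beta$, the network above equals $\psi_2=\beta^{-1}\log(1+\sum_ie^{\beta b_i})$. For any $\varepsilon>0$, we can thus make $\psi_2$ uniformly $\varepsilon$-close to $\psi_1$, up to a constant.

Fix a smooth probability density $\theta$ whose support is so small that $\psi_1*\theta$ is still affine near each $v_k$. Then
\[
\|\nabla^2(\psi_2*\theta)\|\le\ell'+\varepsilon\int\|\nabla^2\theta\|<\ell
\]
for small $\varepsilon$. Both $\psi_2$ and $\nabla^2\psi_2$ are globally Lipschitz. Hence finite convex combinations $\psi_3$ of translates of $\psi_2$ approximate $\psi_2*\theta$ and its Hessian uniformly. Compute the translates in parallel, and add the output neuron $\sigma(\tau+\psi_3)$. Since $\psi_3$ is nonnegative and Lipschitz, $\sigma(\tau+\psi_3)-\tau$ and its Hessian converge uniformly to $\psi_3$ and its Hessian as $\tau\to\infty$. This gives $\ell$-smooth softplus ICNNs converging to $\psi_1*\theta$.

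\paragraph{Huberized ReLU}
Approximate the logistic density $S_\beta''$ by normalized histograms with finitely many bins. Integrating twice gives functions $\tilde S$ that are positive combinations of units $H_\delta(at+a')$ with $a>0$. As the histograms are refined and their supports grow, $\tilde S-S_\beta$ and $\tilde S'-S_\beta'$ tend to zero uniformly, and the Lipschitz constant of $\tilde S'-S_\beta'$ tends to zero.

Replace each softplus unit of $\psi_3$ by $\tilde S$. By induction over the layers, using that $S_\beta''$ is bounded and Lipschitz, the difference between the new network and $\psi_3$ tends to zero in the same three senses. The new network is therefore eventually $\ell$-smooth. It is also nonnegative, so the output neuron $H_\delta(\delta+\cdot)$ only adds a constant to it. \qed

\end{document}
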